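\documentclass[12pt]{iopart}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}

\begin{document}

\title[On a theorem of Berg and Vignat]{On a theorem of Berg and Vignat
about the tails of Student t-processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berg and Vignat proved that the $c$-fold convolution of a multivariate
Student t-density is equivalent at infinity to $c$ times that density, for
every real $c>0$ and every positive number of degrees of freedom. We give a
short elementary proof of this theorem in the same generality. The only
theorem we quote is Grosswald's infinite divisibility theorem, which is what
makes the convolution powers probability densities. A two-sided estimate for
the convolution of two radially decreasing densities shows that the set of
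exponents $c$ for which the result holds is stable under addition and
halving, and positivity then gives all exponents.
\end{abstract}
\maketitle

\section{Introduction}

In \cite{BV}, C.~Berg and C.~Vignat determined the tails of the L\'{e}vy
process generated by a Student t-distribution. In dimension $d\ge1$ and with
$2\nu>0$ degrees of freedom, this distribution has the density
\begin{equation}\label{eq:student}
f_{\nu}(\vx)=A_{d,\nu}\left(1+|\vx|^{2}\right)^{-\nu-d/2},\qquad
A_{d,\nu}=\frac{\Gamma(\nu+\frac{d}{2})}{\pi^{d/2}\,\Gamma(\nu)},
\end{equation}
and the characteristic function $k_{\nu}(|\vu|)$, where
\[
k_{\nu}(u)=\frac{2^{1-\nu}}{\Gamma(\nu)}\,u^{\nu}K_{\nu}(u),\qquad u>0,
\]
and $K_{\nu}$ is the Macdonald function. As $k_{\nu}$ is positive and decays
exponentially, the formula
\begin{equation}\label{eq:power}
f_{\nu}^{*c}(\vx)=\frac{1}{(2\pi)^{d}}\int_{\mathbb{R}^{d}}
e^{i\langle\vu,\vx\rangle}\,k_{\nu}(|\vu|)^{c}\,d\vu
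\end{equation}
defines for each $c>0$ a bounded continuous function, the $c$-fold
convolution of $f_{\nu}$. It is the density of the process at time $c$.

The process owes its existence to a theorem of Grosswald \cite{Grosswald},
see also Ismail \cite{Ismail}: for every $\nu>0$ the function
\[
-\frac{d}{ds}\log k_{\nu}(\sqrt{s})
=\frac{K_{\nu-1}(\sqrt{s})}{2\sqrt{s}\,K_{\nu}(\sqrt{s})},\qquad s>0,
\]
is completely monotonic. Equivalently \cite[XIII.7]{Feller}, for all $\nu>0$
and $c>0$ there is a probability measure $H_{\nu,c}$ on $[0,\infty[$ such
that
\begin{equation}\label{eq:grosswald}
k_{\nu}(\sqrt{s})^{c}=\int_{0}^{+\infty}e^{-st}\,dH_{\nu,c}(t),\qquad s>0.
\end{equation}
This is also the starting point of \cite{BV}. Here we need only the existence
of $H_{\nu,c}$, and no information about its tail, its density or its
L\'{e}vy measure.

\section{The conjecture of Cufaro Petroni and earlier proofs}

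Cufaro Petroni \cite{Cufaro} showed that $f_{\nu}^{*c}\sim cf_{\nu}$ at
infinity when $d=1$ and $\nu=\frac{3}{2}$, and conjectured the same for all
$\nu>0$. The main theorem of Berg and Vignat \cite[Th.~2]{BV} establishes
this in every dimension. (Their other two theorems, on mixture expansions for
odd degrees of freedom, are not considered here.)

Their proof works with the measure $H_{\nu,c}$. Its tail is obtained from
Feller's lemma on regularly varying tails \cite[p.~278]{Feller} and from the
theorem of Embrechts, Goldie and Veraverbeke \cite{EGV} on subexponential
infinitely divisible laws. Next, $H_{\nu,c}$ is a generalized Gamma
convolution, hence unimodal \cite{Steutel}, so that the monotone density
theorem \cite{Bingham} gives the behavior of its density. A last asymptotic
computation carries this behavior over to $f_{\nu}^{*c}$.

Several general theories developed since then bear on the question. The case
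$d=1$ follows from a theorem of Watanabe and Yamamuro \cite[Th.~1.4]{WY} on
self-decomposable laws with subexponential densities. The case $\nu<1$ is
covered by the Tauberian analysis of Cygan, Grzywny and Trojan
\cite[Th.~4]{CGT}. Kaleta and Ponikowski \cite[Th.~1.7]{KP} obtain the
asymptotics of infinitely divisible densities on $\mathbb{R}^{d}$ from
assumptions on the L\'{e}vy density.

None of these results is used below, but our ingredients have precedents.
Lemma~\ref{lem:semigroup} rests on the Gaussian mixture formula, which is also
\cite[Lemma~1]{BV}; we include its short derivation. The splitting of the
convolution integral in Lemma~\ref{lem:tails} is the classical one for heavy
tails, cf.\ \cite[p.~278]{Feller}, and the fact that power tails of densities
add under convolution is well known, see for instance \cite[Lemma~6]{BA}.
Convolution roots of heavy-tailed laws were studied in \cite{EGV}. The work
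closest in spirit to ours is that of Matsui \cite[Th.~3.13]{Matsui} and
Matsui and Watanabe \cite[Cor.~3.5]{MW}, who use monotonicity conditions to
take roots of subexponential densities on the line. Our contribution is the
observation that, for radially decreasing densities, one elementary estimate
can be read in both directions, and that this is enough to prove the whole
theorem directly in $\mathbb{R}^{d}$.

\section{The asymptotic behavior of the convolution powers}

\begin{thm}[Berg and Vignat]\label{thm:main}
Let $d\ge1$ be an integer and let $\nu>0$ and $c>0$ be real numbers. Then
\[
f_{\nu}^{*c}(\vx)\sim\frac{cA_{d,\nu}}{|\vx|^{2\nu+d}},\qquad
|\vx|\rightarrow+\infty.
\]
\end{thm}

\begin{proof}
Put $A=A_{d,\nu}$ and $F_{c}(\vx)=|\vx|^{2\nu+d}f_{\nu}^{*c}(\vx)$. All limits
are taken as $|\vx|\rightarrow+\infty$. Lemmas~\ref{lem:semigroup}
and~\ref{lem:tails}, proved in the next section, show that $F_{c}\ge0$ and
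that the following holds for all $a,b>0$:
\begin{quote}
$(P)$\quad If one of the functions $F_{a+b}$ and $F_{a}+F_{b}$ is bounded at
infinity, then they have the same lower limit and the same upper limit.
\end{quote}
Let $S$ be the set of $c>0$ such that $F_{c}\rightarrow cA$. By
(\ref{eq:student}) we have $1\in S$. If $a,b\in S$, then $a+b\in S$ by $(P)$.
If $2a\in S$, then $(P)$ with $b=a$ gives $2F_{a}\rightarrow2aA$, so that
$a\in S$. Hence $S$ contains all positive dyadic rationals.

Now let $c>0$ be arbitrary, and choose dyadic rationals $a,b$ with $0<a<c<b$.
By $(P)$,
\[
\limsup F_{c}\le\limsup\,(F_{c}+F_{b-c})=\lim F_{b}=bA.
\]
In particular $F_{c}$ is bounded at infinity, so that $(P)$ also gives
\[
\liminf F_{c}=\liminf\,(F_{a}+F_{c-a})\ge\lim F_{a}=aA.
\]
Letting $a$ and $b$ tend to $c$, we obtain $c\in S$.
\end{proof}

This is the familiar argument by which a nonnegative additive function is
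shown to be linear, and it makes little use of the form of $f_{\nu}$. Call a
function $p$ on $\mathbb{R}^{d}$ \emph{radially decreasing} if $p(\vx)$ is a
finite, non-increasing function of $r=|\vx|>0$. We then write $p(r)$ for its
value.

\begin{cor}\label{cor:general}
Let $p_{c}$, $c>0$, be radially decreasing probability densities on
$\mathbb{R}^{d}$ such that $(p_{a}*p_{b})(\vx)=p_{a+b}(\vx)$ for all $a,b>0$
and $\vx\ne0$. Let $\alpha>0$. If $r^{\alpha}p_{1}(r)$ has a finite limit $A$
as $r\rightarrow+\infty$, then $r^{\alpha}p_{c}(r)\rightarrow cA$ for every
$c>0$.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:tails}, the functions $F_{c}(\vx)=|\vx|^{\alpha}p_{c}(\vx)$
satisfy $(P)$, so the preceding proof applies word for word.
\end{proof}

\section{Lemmas for the proof of Theorem \ref{thm:main}}

\begin{lem}\label{lem:semigroup}
Let $\nu>0$. For each $c>0$, the function $f_{\nu}^{*c}$ is a radially
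decreasing probability density, and
$f_{\nu}^{*a}*f_{\nu}^{*b}=f_{\nu}^{*(a+b)}$ everywhere for all $a,b>0$.
\end{lem}

\begin{proof}
Letting $s\rightarrow+\infty$ in (\ref{eq:grosswald}) shows that $H_{\nu,c}$
has no mass at $0$. Insert (\ref{eq:grosswald}) with $s=|\vu|^{2}$ in
(\ref{eq:power}). Since $k_{\nu}(|\vu|)^{c}$ is integrable, Fubini's theorem
gives
\[
f_{\nu}^{*c}(\vx)=\int_{0}^{+\infty}(4\pi t)^{-d/2}
\exp\left(-\frac{|\vx|^{2}}{4t}\right)dH_{\nu,c}(t).
\]
This is a mixture of radially decreasing probability densities, which proves
the first assertion. In the second assertion, both sides are continuous
densities with characteristic function $k_{\nu}(|\vu|)^{a+b}$.
\end{proof}

\begin{lem}\label{lem:tails}
Let $p$ and $q$ be radially decreasing probability densities on
$\mathbb{R}^{d}$ and let $\alpha>0$. If one of the functions
\[
|\vx|^{\alpha}(p*q)(\vx)\qquad\mbox{and}\qquad
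|\vx|^{\alpha}\left(p(\vx)+q(\vx)\right)
\]
is bounded at infinity, then they have the same lower limit and the same
upper limit as $|\vx|\rightarrow+\infty$.
\end{lem}

\begin{proof}
Let $r=|\vx|>4$ and put
\[
w=p+q,\qquad \delta(r)=\int_{|\vy|>\sqrt{r}}w(\vy)\,d\vy,
\]
so that $\delta(r)\rightarrow0$ as $r\rightarrow+\infty$. The map
$\vy\mapsto\vx-\vy$ exchanges the half-space $D=\{\vy:|\vy|<|\vx-\vy|\}$ with
the opposite open half-space, whence
\begin{equation}\label{eq:split}
(p*q)(\vx)=\int_{D}p(\vx-\vy)q(\vy)\,d\vy+\int_{D}q(\vx-\vy)p(\vy)\,d\vy.
\end{equation}
Since $\sqrt{r}<r/2$, the ball $B=\{\vy:|\vy|\le\sqrt{r}\}$ lies in $D$. On
$B$ we have
\[
p(r+\sqrt{r})\le p(\vx-\vy)\le p(r-\sqrt{r}),
\]
and the integral of $q$ over $B$ lies between $1-\delta(r)$ and $1$. On
$D\setminus B$ we have $r\le|\vy|+|\vx-\vy|<2|\vx-\vy|$, hence
$0\le p(\vx-\vy)\le p(r/2)$, and the integral of $q$ over this set is at most
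$\delta(r)$. The first integral in (\ref{eq:split}) therefore lies between
$(1-\delta(r))\,p(r+\sqrt{r})$ and $p(r-\sqrt{r})+\delta(r)\,p(r/2)$.
Exchanging $p$ and $q$ and adding, we find
\begin{equation}\label{eq:twosided}
(1-\delta(r))\,w(r+\sqrt{r})\le(p*q)(\vx)\le w(r-\sqrt{r})+\delta(r)\,w(r/2).
\end{equation}

Now multiply (\ref{eq:twosided}) by $r^{\alpha}$. Each of the two numbers
$r\pm\sqrt{r}$ is equivalent to $r$ and runs through all large real values as
$r\rightarrow+\infty$. Thus $r^{\alpha}w(r\pm\sqrt{r})$ has the same lower and
upper limits as $r^{\alpha}w(r)$. If $|\vx|^{\alpha}(p*q)(\vx)$ is bounded at
infinity, the left inequality shows that $r^{\alpha}w(r)$ is bounded at
infinity too. Under either hypothesis, then,
$\delta(r)\,r^{\alpha}w(r/2)\rightarrow0$. Taking lower and upper limits in
(\ref{eq:twosided}) completes the proof.
\end{proof}

\section{Conclusion}

The tails of the Student t-process are determined by three facts: its
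densities form a convolution semigroup, they are radially decreasing, and the
density at time $1$ has a power tail. The case of correlated components,
mentioned at the end of \cite{BV}, follows by a linear change of variables.
If $\Sigma$ is a symmetric positive definite matrix, the $c$-fold convolution
of the density $(\det\Sigma)^{-1/2}f_{\nu}(\Sigma^{-1/2}\vx)$ is
$(\det\Sigma)^{-1/2}f_{\nu}^{*c}(\Sigma^{-1/2}\vx)$, which by
Theorem~\ref{thm:main} is equivalent to
\[
\frac{cA_{d,\nu}}{(\det\Sigma)^{1/2}}\,
\langle\vx,\Sigma^{-1}\vx\rangle^{-\nu-d/2},\qquad|\vx|\rightarrow+\infty.
\]

\end{document}
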